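# Vertex-State Networks on Path-Trees and Sparse Substructures Are Incomplete at Unbounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Path Neural Networks update each vertex from the simple paths that start at it. Stacking layers strengthens them, because every layer annotates the paths read by the next. We ask whether this process becomes a complete isomorphism test when depth is unrestricted and paths are replaced by richer substructures of unrestricted size. We consider networks that keep one state per vertex. For every bipartite graph $M$, we construct two non-isomorphic connected bipartite graphs that no such network separates, at any depth, by aggregating over copies of patterns with no induced $M$. This covers all trees, all planar graphs and every family of bounded degeneracy. The result persists under distance encoding, any fixed number of marked vertices and any fixed level of the Weisfeiler-Leman hierarchy. Hence a hereditary pattern family is complete on bipartite graphs exactly when it contains every bipartite graph. On general inputs, we also rule out all families of bounded chromatic number. A second construction, without marks, also defeats layers that read the entire labelled tree of simple paths. It yields two non-isomorphic Cayley graphs of a free group with isomorphic trees of self-avoiding walks.

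## 1 Introduction

A message passing graph neural network (GNN) sees a vertex through the tree of walks that start at it. Its power is therefore bounded by the 1-dimensional Weisfeiler-Leman algorithm, 1-WL (Morris et al., 2019; Xu et al., 2019). Michel et al. (2023) proposed to forbid repeated vertices. They studied the resulting *Path-Trees* and introduced Path Neural Networks (PathNNs), which aggregate simple paths annotated with the states of the previous layer. Long paths separate graphs that any fixed level of the WL hierarchy confuses (Graziani et al., 2024).

The appeal of this design is that it stores only one state per vertex. It can be strengthened in three ways: by lengthening the paths, by replacing them with richer substructures, and by adding layers. The WL hierarchy eventually separates every pair of non-isomorphic graphs. Does this alternative hierarchy do so too?

Depth is the main obstacle to a negative answer. It is not enough to find two graphs with the same substructure counts. After one layer, each vertex carries a description of its surroundings, and a simple pattern on such vertices can express a complicated pattern in the graph. A counterexample must keep all counts equal after the vertices have learned everything they can.

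We construct such counterexamples. Our contributions are the following.

- We prove that unlimited depth does not make a pattern family complete if the family excludes a complete bipartite subgraph, has bounded chromatic number, or excludes an induced cycle of length at least four. Patterns may be disconnected and may span the input.
- We classify the hereditary families that are complete on bipartite inputs. They are those that contain all bipartite graphs, and for them one layer suffices.
- We show that adding full Path-Trees to every layer does not restore completeness. As a consequence, the tree of self-avoiding walks does not determine an infinite Cayley graph.

## 2 Related Work

**Networks built on paths and other substructures.** Path-WL (Graziani et al., 2024) iterates the aggregation of distance-annotated paths. Loopy WL (Paolino et al., 2024) uses paths that close a cycle. Graph Substructure Networks (Bouritsas et al., 2023) take counts of arbitrary patterns as features, and their authors ask which collections of patterns give universality. Deep homomorphism networks (Maehara & NT, 2024) and deep embedding networks (ten Cate et al., 2026) aggregate over patterns in every layer. The latter paper proves that deep homomorphism networks are stronger than message passing with homomorphism counts as input.

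The tree of simple paths goes back to Godsil (1981). It is used for message passing by Chen et al. (2022), compared with other unfoldings by Bause et al. (2023), and studied on infinite graphs by Beffara & Huynh (2017).

**Lower bounds on expressive power.** Copies of a pattern can be counted from the homomorphism counts of its quotients (Curticapean et al., 2017). This places networks with finitely many patterns inside the WL hierarchy (Barceló et al., 2021). The argument gives nothing for patterns of unrestricted size, since every connected graph is a quotient of a long path.

For homomorphisms, patterns of bounded degree are incomplete (Roberson, 2022). In contrast, 2-degenerate patterns are complete (Dvořák, 2010), and so are patterns with no topological $K_5$ minor (Neuen & Seppelt, 2026).

**Graph reconstruction.** Recovering a graph from its spanning trees was studied by Sedláček (1974). Negative results for other collections of subgraphs include those of Nýdl (1992) and Ivanov (2026). They concern unannotated subgraphs. We borrow two classical tools: the parity construction of Cai et al. (1992), and signed counting over relabellings of a graph, which is familiar from edge reconstruction (Lovász, 1972).

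## 3 Substructure Networks of Unbounded Depth

We first define refinement procedures that bound the networks of interest. We then state the results and outline the constructions.

### 3.1 Notation

Graphs are simple and undirected. They are finite, except in Corollary 3.9. We write $d(v,x)$ for the distance between two vertices and $\{\!\{\cdot\}\!\}$ for a multiset.

A *pattern* is a graph $Q$ on a vertex set $\{1,\dots,h\}$. An *occurrence* of $Q$ in a graph $X$ is an injective map $\varphi:V(Q)\to V(X)$ that sends edges to edges. It is *induced* if it also sends non-edges to non-edges.

A graph is *$M$-free* if it has no induced subgraph isomorphic to $M$, and $\mathcal F_M$ is the family of all $M$-free patterns. A family is *hereditary* if it is closed under isomorphism and induced subgraphs.

For a family $\mathcal F$ and a vertex labelling $\ell$ of $X$, let
$$
\operatorname{cnt}_{\mathcal F}(X,\ell)=\{\!\{(Q,\ \ell\circ\varphi,\ b_\varphi): Q\in\mathcal F,\ \varphi\text{ an occurrence of }Q\text{ in }X\}\!\},
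$$
where the bit $b_\varphi$ records whether $\varphi$ is induced.

### 3.2 Theoretical Framework

The statements of this section are proved in Appendix A.

**Definition 3.1** ($\mathcal F$-refinement). Start from a colouring $c_0$ of $X$, constant unless stated otherwise. Put
$$
\ell^t_v(x)=\big(c_t(x),\,d(v,x)\big),\qquad
c_{t+1}(v)=\big(c_t(v),\ \operatorname{cnt}_{\mathcal F}(X,\ell^t_v)\big).
$$
The refinement *separates* two graphs if their colour histograms differ for some $t$.

The label $\ell^t_v$ identifies $v$. So $c_{t+1}(v)$ determines, in particular, the coloured occurrences rooted at $v$.

We also allow marked vertices, as in Qian et al. (2022), followed by higher-order WL. Let $\operatorname{atp}$ record the equalities and adjacencies within a tuple.

**Definition 3.2** (Order $k$). For $\mathbf u\in V(X)^k$, run $\mathcal F$-refinement from $c_0(v)=\{i:u_i=v\}$. Let $\chi_0(\mathbf u)$ consist of $\operatorname{atp}(\mathbf u)$ and the histograms of all rounds. Then put
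$$
\chi_{j+1}(\mathbf u)=\Big(\chi_j(\mathbf u),\ \{\!\{\big(\operatorname{atp}(\mathbf u,w),\chi_j(\mathbf u[w/1]),\dots,\chi_j(\mathbf u[w/k])\big):w\in V(X)\}\!\}\Big),
$$
where $\mathbf u[w/i]$ has $w$ in place of $u_i$. The test *of order $k$* separates two graphs if the histograms of some $\chi_j$ differ. Order $0$ is Definition 3.1.

A test is *complete* on a class of graphs if it separates all non-isomorphic members. Our lower bound applies whenever the patterns avoid one graph of the following kind.

**Definition 3.3** (Multitree graph). A nonempty graph is a *multitree graph* if it has an acyclic orientation with at most one directed path from any vertex to any other.

Every bipartite graph is a multitree graph: orient all edges from one side to the other.

**Theorem 3.4.** *Let $M$ be a multitree graph and let $k\ge0$. There are non-isomorphic connected graphs $G$ and $H$ that $\mathcal F_M$-refinement of order at most $k$ does not separate. If $M$ is bipartite, then $G$ and $H$ can be chosen bipartite.*

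One pair works for all depths and all pattern sizes at once. The theorem covers the usual candidates for a pattern family.

**Corollary 3.5.** *For every fixed $k$, $\mathcal F$-refinement of order $k$ is incomplete in each of the following cases.*

1. *For some $s$, no member of $\mathcal F$ contains $K_{s,s}$ as a subgraph.*
2. *The members of $\mathcal F$ have bounded chromatic number.*
3. *For some $s\ge4$, no member of $\mathcal F$ has an induced cycle of length $s$.*

The first case includes paths, cycles, forests, planar graphs and every family of bounded degeneracy. The second includes all bipartite graphs, and the third all perfect graphs. On bipartite inputs we obtain a full classification.

**Corollary 3.6.** *For a hereditary family $\mathcal F$, the following are equivalent.*

1. *For some $k$, $\mathcal F$-refinement of order $k$ is complete on connected bipartite graphs.*
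2. *One round of $\mathcal F$-refinement is complete on bipartite graphs.*
3. *$\mathcal F$ contains every bipartite graph.*

A multiset of paths forgets which paths share a prefix. The Path-Tree keeps this information, so it needs a separate argument.

**Definition 3.7** (Refinement with Path-Trees). The *Path-Tree* of $(X,v)$ has one node for each simple path that starts at $v$. The parent of a path is obtained by deleting its last vertex. In *$\mathcal F$-refinement with Path-Trees*, a path ending at $x$ is labelled $\ell^t_v(x)$. The isomorphism type of this labelled rooted tree is appended to $c_{t+1}(v)$ in every round.

Iteration adds power here. A vertex of a triangle and the middle vertex of a five-vertex path have the same unlabelled Path-Tree. Labelling all vertices by their own Path-Trees tells the two apart.

**Theorem 3.8.** *For every multitree graph $M$, there are non-isomorphic 2-connected graphs $G$ and $H$ that $\mathcal F_M$-refinement with Path-Trees does not separate.*

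For an infinite graph, the unlabelled Path-Tree is known as the tree of self-avoiding walks. The proof of Theorem 3.8 shows that this tree can lose information even when all vertices are alike.

**Corollary 3.9.** *There is a finitely generated free group with two finite symmetric generating sets whose Cayley graphs are not isomorphic but have isomorphic rooted trees of self-avoiding walks.*

### 3.3 Consequences for Model Architectures

Suppose that each layer of a network computes the new state of $v$ from its old state and a multiset of occurrences of patterns in $\mathcal F$. Each occurrence may carry the states of its vertices and their distances to $v$. By induction, the state after $t$ layers is a function of $c_t(v)$, whatever the width and the weights.

With paths as patterns, this covers Path-WL and the PathNN variants that use all simple paths or all shortest paths. With other families, it covers loopy WL, Graph Substructure Networks with vertex features, and deep embedding networks. Theorem 3.8 further allows any layer to apply an invariant encoder to the labelled Path-Tree. Models that keep states on the substructures themselves (Bodnar et al., 2021; Truong & Chin, 2024) are outside our scope. So are models that break symmetry at random.

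The results also limit the principle that forbidding repeated vertices increases expressive power. Dvořák (2010) proved that two graphs with equally many homomorphisms from every 2-degenerate graph are isomorphic. For this family, one layer that *allows* repeated vertices is therefore complete. By Corollary 3.5, no number of layers that *forbid* them is complete.

### 3.4 The Constructions and Their Size

The first ingredient is a *tower*, a graph in which vertices are tuples and are adjacent to their coordinates. An $M$-free pattern must leave out so many tower edges that two tuples look the same to it. The pattern cannot tell whether these two have exchanged their coordinates. Its occurrences therefore cancel in a signed sum over all rearrangements of the tower.

The second ingredient makes the sign of a rearrangement affect the isomorphism type. We add one vertex for each ordering of the tuples. With numbered positions, these vertices could learn how their orderings relate to the tower, and a second layer could exploit this. We instead use an unordered set of positions that automorphisms permute freely. All orderings then lie in one orbit and keep a common colour forever. The sign of the permutation of positions serves as an edge variable of a Cai–Fürer–Immerman graph.

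For Path-Trees we add a third ingredient. A path that leaves a small region must pass through two vertices of a certain kind, and deleting any two such vertices erases the difference between $G$ and $H$.

The graphs have size factorial in the size of the tower. They are worst-case constructions and do not predict accuracy on benchmarks.

## 4 Conclusion

We showed that networks with one state per vertex remain incomplete at unbounded depth when they aggregate over any family of patterns that excludes a multitree graph, even together with full Path-Trees. For pattern refinement on bipartite inputs, this settles every hereditary family. On general inputs, we do not decide the proper hereditary families that contain all multitree graphs. The triangle-free patterns are a natural next case.

## A Proofs for Section 3.2

We write $\operatorname{par}(g)\in\mathbb F_2$ for the parity of a permutation $g$.

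### A.1 The Frame

Let $B$ be a connected loopless multigraph. We call its vertices *sites* and its edges *wires*. A *side* is a pair $\iota=(p,e)$, where the site $p$ is an end of the wire $e$. Each wire $e$ is given a finite set $A_e$ with at least two elements.

For a vector $\tau$ over $\mathbb F_2$ indexed by the sides, the *frame* $\Phi(\tau)$ has five kinds of vertices.

- Each site $p$ has a set $U_p$ of *parity vertices*. These are the vectors over $\mathbb F_2$, indexed by the wires at $p$, whose entries sum to zero.
- Each wire $e$ has a *position* for every $y\in A_e$.
- Each side $(p,e)$ has a *cell* for every $a\in A_e$, a *link* for every $(a,y)\in A_e^2$, and an *order* for every $o\in\operatorname{Sym}(A_e)$.

The link $(a,y)$ is adjacent to the position $y$ of its wire, to the cell $a$ of its side, and to those orders $o$ of its side with $o(a)=y$. An order $o$ of the side $\iota=(p,e)$ is adjacent to $s\in U_p$ exactly when
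$$
\operatorname{par}(o)=s_e+\tau_\iota. \tag{1}
$$

The vertex set does not depend on $\tau$. The following *moves* are isomorphisms from $\Phi(\tau)$ to another frame, as is immediate from (1). Each fixes all vertices not mentioned.

- **Wire move.** For $\rho\in\operatorname{Sym}(A_e)$, map $y\mapsto\rho y$ on the positions of $e$. On both sides of $e$, map $(a,y)\mapsto(a,\rho y)$ and $o\mapsto\rho o$. This adds $\operatorname{par}(\rho)$ to $\tau$ at both sides of $e$.
- **Site move.** For $z\in U_p$, map $s\mapsto s+z$ on $U_p$. This adds $z_e$ to $\tau_{(p,e)}$ for every wire $e$ at $p$.
- **Cell move.** For a side $\iota=(p,e)$ and $g\in\operatorname{Sym}(A_e)$, map $a\mapsto ga$, $(a,y)\mapsto(ga,y)$ and $o\mapsto og^{-1}$ on that side. This adds $\operatorname{par}(g)$ to $\tau_\iota$.

Given a cycle of $B$, apply an odd wire move to each of its wires. At each of its sites, apply the site move whose vector indicates the two wires of the cycle. The changes to $\tau$ cancel. We call the result a *cycle automorphism*.

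**Lemma A.1.** *Let $f:\Phi(0)\to\Phi(\tau)$ be an isomorphism that preserves the five kinds. Then $f$ permutes sides, wires and sites compatibly. For a side $\iota$ of $e$, let $g_\iota:A_e\to A_{f(e)}$ be the action of $f$ on its cells. If $g_\iota g_{\iota'}^{-1}$ is even whenever $\iota,\iota'$ are the two sides of a wire, then $\sum_\iota\tau_\iota=0$.*

*Proof.* The sides are the components of the subgraph induced by cells, links and orders. Two sides belong to one wire exactly when they are adjacent to a common position. The parity vertices adjacent to a side $(p,e)$ form the set $U_p$. This proves the first statement.

Let $\rho_e:A_e\to A_{f(e)}$ be the action of $f$ on positions. A link is determined by its cell and its position, and an order is determined by its links. So $f$ maps the order $o$ of $\iota$ to $\rho_e o g_\iota^{-1}$. Put $\varepsilon_\iota=\operatorname{par}(\rho_e g_\iota^{-1})$. By hypothesis, the two sides of a wire have the same value of $\varepsilon$.

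In $\Phi(0)$, the zero vector of $U_p$ is adjacent to the identity order of every side $\iota=(p,e)$. By (1), its image $s$ satisfies $s_{f(e)}+\tau_{f(\iota)}=\varepsilon_\iota$. Sum these equations over all sides. The entries of each $s$ sum to zero, and the $\varepsilon_\iota$ cancel in pairs. ∎

### A.2 The Tower

Fix an orientation of $M$ as in Definition 3.3. If $M$ is bipartite, orient it from one side to the other. Give two new private out-neighbours to every vertex that is isolated or has positive out-degree, and call the result $D$.

The digraph $D$ still has unique directed paths. It has no isolated vertex, and every non-sink has out-degree at least two. In the bipartite case, every arc ends in a sink. Let $m=|V(D)|$ and $r=4m^2$.

Define disjoint *layers* $L_i$ for $i\in V(D)$. A sink layer is a set of size $r$. For a non-sink $i$, let $L_i$ be a copy of $\prod_{i\to j}L_j$. Every layer has even size at least $r$. The *tower* $T$ joins each tuple to its coordinates. Let $A$ be the union of the non-sink layers.

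Let $\Sigma=\prod_{i\text{ non-sink}}\operatorname{Sym}(L_i)$, viewed as a subgroup of $\operatorname{Sym}(A)$. For $\sigma\in\Sigma$, let $T_\sigma$ be the graph on $V(T)$ that joins each $a\in A$ to the coordinates of $\sigma(a)$.

Let $F$ be a subgraph of some $T_\sigma$, not necessarily spanning, and let $a\in L_i\subseteq A$. If $a\in V(F)$, the *trace* of $a$ is its set of $F$-neighbours in $\bigcup_{i\to j}L_j$. Otherwise its trace is the symbol $\bot$.

**Lemma A.2.**

1. *The layer-preserving automorphisms of $T$ are transitive on each layer, and they act on $A$ by even permutations.*
2. *For each $\sigma\in\Sigma$ there is a layer-preserving isomorphism $g:T_\sigma\to T$ that fixes the sink layers pointwise and has $\operatorname{par}(g|_A)=\operatorname{par}(\sigma)$.*
3. *If $F$ is an $M$-free subgraph of some $T_\sigma$, then two distinct vertices of one non-sink layer have the same trace.*

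*Proof.* We use two observations. First, permuting the factors $L_j$ of $L_i$ separately gives an even permutation of $L_i$. Indeed, a transposition in one factor gives one transposition for each choice of the other coordinates, and the number of these choices is even. Second, because directed paths are unique, expanding the products identifies $L_i$ with the product of the sink layers reachable from $i$, each taken once.

(1) A layer-preserving automorphism acts on tuples coordinatewise, so it is even on $A$. Conversely, arbitrary permutations of the sink layers extend coordinatewise to an automorphism. The second observation gives transitivity.

(2) Let $g_j$ be the identity for every sink $j$, and recursively put $g_i=\big(\prod_{i\to j}g_j\big)\circ\sigma|_{L_i}$. The $j$-th coordinate of $g_i(a)$ is $g_j(\sigma(a)_j)$, so $g$ is an isomorphism. The first observation gives its parity.

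(3) By (2), we may assume $F\subseteq T$. Suppose that traces are distinct within every non-sink layer. Call $a$ *full* if its trace contains all its coordinates. Any other trace is $\bot$ or a tuple with at least one entry missing. The fraction of $L_i$ that is not full is therefore at most
$$
\frac{1+\prod_{i\to j}(|L_j|+1)-\prod_{i\to j}|L_j|}{\prod_{i\to j}|L_j|}
\le\frac1r+\Big(1+\frac1r\Big)^m-1\le\frac{3}{4m}.
$$
Choose $a_j\in L_j$ uniformly and independently for the sinks $j$. For non-sinks, recursively put $a_i=(a_j)_{i\to j}$. By the second observation, each $a_i$ is uniform in $L_i$. A union bound gives a choice for which all non-sink $a_i$ are full.

For this choice, $a_ia_j\in E(F)$ for every arc $i\to j$. There are no other edges among these vertices, since $T$ only joins layers that are adjacent in $D$. So $F$ contains an induced copy of $M$, a contradiction. ∎

### A.3 Proof of Theorem 3.4

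**The graphs.** Let $B$ be the complete graph on $2k+5$ sites, and let $A_e=A$ for every wire. On each side of $\Phi(\tau)$, add a private copy of the sink layers and all the edges of $T$, using the cells as the set $A$.

Partition the vertices into *classes* as follows. Each $U_p$ is a class, and so is the set of positions of each wire. On each side, the classes are the layers, the link sets $L_i\times A$ for non-sinks $i$, and the set of orders.

Number the classes $1,2,\dots$, and attach $j$ pendant leaves to every vertex of class $j$. For each $i\le j$, the $i$-th leaves of these vertices form a new class. A leaf belongs to the same side, wire or site as its neighbour. Every class-preserving map below is extended to the leaves in the obvious way.

Call the resulting graph $G(\tau)$. Put $G=G(0)$, and let $G_\iota$ be the graph in which $\tau$ is $1$ at $\iota$ and $0$ elsewhere. Let $H=G_{\iota_0}$ for a fixed side $\iota_0$. Wire moves and site moves remain isomorphisms between the graphs $G(\tau)$.

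These graphs are connected. If $M$ is bipartite, they are bipartite. Apart from leaves, one side consists of cells, positions and orders, and the other of sink vertices, links and parity vertices.

**They are not isomorphic.** An isomorphism $G\to H$ preserves the number of leaves at each vertex, and hence the original classes. It restricts to an isomorphism of frames and acts on each tower as a layer-preserving automorphism. By Lemma A.2(1), every $g_\iota$ is even. This contradicts Lemma A.1.

**Lemma A.3** (Cancellation). *Suppose that a labelling $\ell$ agrees on any two vertices of the side $\iota$ that lie in the same class. Then $\operatorname{cnt}_{\mathcal F_M}(G,\ell)=\operatorname{cnt}_{\mathcal F_M}(G_\iota,\ell)$.*

*Proof.* Fix an $M$-free pattern $Q$ and a label sequence $\lambda$. Let $N(X)$ count the occurrences $\varphi$ of $Q$ in $X$ with $\ell\circ\varphi=\lambda$. We treat the count of induced occurrences in parallel.

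Let $G[\sigma]$ be $G$ with the tower of $\iota$ replaced by $T_\sigma$. Apply the cell move with the permutation from Lemma A.2(2). This is an isomorphism from $G[\sigma]$ to $G$ if $\sigma$ is even, and to $G_\iota$ if $\sigma$ is odd. It preserves classes and moves only vertices of $\iota$, so it preserves $\ell$. Hence
$$
\frac{|\Sigma|}{2}\big(N(G)-N(G_\iota)\big)
=\sum_{\varphi}\ \sum_{\sigma\in\Sigma}(-1)^{\operatorname{par}(\sigma)}\,\mathbf 1\big[\varphi\text{ is an occurrence in }G[\sigma]\big], \tag{2}
$$
where $\varphi$ ranges over all injective maps with $\ell\circ\varphi=\lambda$.

Fix a map $\varphi$ that is an occurrence in some $G[\sigma_0]$. Let $F$ be the image of the subgraph of $Q$ induced by the vertices that $\varphi$ sends into the tower of $\iota$. Then $F$ is an $M$-free subgraph of $T_{\sigma_0}$. By Lemma A.2(3), one non-sink layer contains vertices $a\ne a'$ with the same trace.

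Only tower edges depend on $\sigma$. So $\varphi$ is an occurrence in $G[\sigma]$ exactly when, for each $x\in A\cap V(F)$, the trace of $x$ is contained in the set of coordinates of $\sigma(x)$. In the induced case, the trace must equal the set of those coordinates that lie in $V(F)$.

Both conditions are unchanged under $\sigma\mapsto\sigma\circ(a\,a')$. This involution reverses the sign, so the inner sum in (2) is zero. ∎

We next show that refinement always produces labellings to which Lemma A.3 applies. The vertex set splits into *parts*, one for each site and one for each wire. The part of a site *touches* that site, and the part of a wire touches its two ends. A vertex touches the sites that its part touches.

Let $R$ be a set of at least three sites. A part, or a side in it, is *inside* $R$ if the part touches only sites of $R$. An *$R$-automorphism* is a class-preserving automorphism of $G$ that fixes pointwise every part not inside $R$.

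**Lemma A.4.** *Let $\iota$ and $\iota'$ be sides inside $R$.*

1. *The $R$-automorphisms are transitive on each class of $\iota$.*
2. *There is an isomorphism $\theta:G_\iota\to G_{\iota'}$ that maps every vertex into its own orbit under $R$-automorphisms.*
3. *If the part of $v$ is not inside $R$, then $d(v,\cdot)$ is the same in $G$ and $G_\iota$.*

*Proof.* Call a move *local* if it is a wire move inside $R$, or a site move whose vector indicates two wires inside $R$. A local move acts on a single part, and on that part it agrees with an $R$-automorphism. For an even wire move, take the move itself. In the other cases, take a cycle automorphism of a triangle in $R$.

(1) Wire moves are transitive on the orders of a side and on the second coordinates of its links. By Lemma A.2(1), every layer-preserving automorphism of the tower extends by a cell move to an $R$-automorphism. This gives transitivity on the layers and on the first coordinates of links.

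(2) Let $\iota=(p,e)$ and $\iota'=(p',e')$. If $p=p'$, at most one local site move carries the nonzero entry of $\tau$ from $\iota$ to $\iota'$. Otherwise, carry it to the wire $pp'$ by a site move, across that wire by an odd wire move, and to $\iota'$ by a site move. Steps that are not needed are omitted. Each of these local moves keeps every vertex in its orbit.

(3) Let $\delta$ be the distance from $v$ in $G$, and let $\iota=(p,e)$. The function $\delta$ is invariant under $R$-automorphisms. So it is constant on the orders of $\iota$, and it is invariant under some translation of $U_p$ that flips coordinate $e$. By (1), every vertex has the same set of $\delta$-values on its neighbours in $G$ and in $G_\iota$. Thus $\delta(v)=0$ and $\delta(x)=1+\min_{y\sim x}\delta(y)$ for $x\neq v$ hold in $G_\iota$ too. These equations characterize the distance from $v$. ∎

**All rounds.** Mark a tuple $\mathbf u$ of at most $k$ vertices. Let $R=R(\mathbf u)$ be the set of sites that it does not touch, so that $|R|\ge5$. We claim that $c_t$ is the same function on $G$ and on every $G_\iota$ with $\iota$ inside $R$.

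This is clear for $t=0$. Assume it for $t$, and fix $\iota$ and a vertex $v$. Let $R'$ consist of the sites of $R$ that $v$ does not touch, so that $|R'|\ge3$. Choose $\iota'$ inside $R'$. Take $\theta$ from Lemma A.4(2), applied to $R$, and put $v'=\theta(v)$. Then $\theta$ fixes $\mathbf u$, and $v'$ lies in the part of $v$.

By the induction hypothesis and Lemma A.4(3) for $R'$, the labelling $\ell^t_{v'}$ is the same in $G$ and $G_{\iota'}$. It is invariant under $R'$-automorphisms, because they fix $\mathbf u$ and $v'$. By Lemma A.4(1), it is constant on each class of $\iota'$. Therefore
$$
c^{G_\iota}_{t+1}(v)=c^{G_{\iota'}}_{t+1}(v')=c^{G}_{t+1}(v')=c^{G}_{t+1}(v).
$$
The first equality uses $\theta$, and the second uses Lemma A.3. The third uses an $R$-automorphism that takes $v$ to $v'$. This proves the claim. The empty tuple gives the theorem for order $0$.

**Higher order.** Fix a tuple length between $1$ and $k$. We show by induction on $j$ that
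$$
\chi_j^{G}(\mathbf u)=\chi_j^{G_\iota}(\mathbf u)\quad\text{whenever }\iota\text{ is inside }R(\mathbf u). \tag{3}
$$
The claim above gives $j=0$.

For the induction step, consider one part $C$ at a time. Choose a side $\iota_C$ inside $R(\mathbf u)$ whose wire touches no site touched by $C$. Lemma A.4(2) gives an isomorphism $\theta_C:G_\iota\to G_{\iota_C}$ that fixes $\mathbf u$ and permutes $C$. In Definition 3.2, the entry of $w\in C$ in $G_\iota$ equals the entry of $\theta_C(w)$ in $G_{\iota_C}$. By the induction hypothesis, this equals the entry of $\theta_C(w)$ in $G$; the atomic types agree because no changed edge meets these vertices. Taking the union over all parts proves (3).

Finally, fix a tuple of parts, and choose $\iota$ whose wire touches none of their sites. Lemma A.4(2), applied to the set of all sites, gives an isomorphism $H\to G_\iota$ that preserves every part. By (3), $G$ and $H$ have the same histogram of $\chi_j$ on the product of these parts. Summing over all tuples of parts completes the proof. ∎

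### A.4 Proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, we find a multitree graph $M$ with $\mathcal F\subseteq\mathcal F_M$. In case 1, take $K_{s,s}$. In case 3, take the cycle of length $s$, oriented with exactly two sources and two sinks.

In case 2, we use the graphs of Zykov (1949), oriented as in Kierstead & Trotter (1992). Let $Z_1$ be a single vertex. To form $Z_{h+1}$, take disjoint copies of $Z_1,\dots,Z_h$. For every choice of one vertex from each copy, add a new vertex with arcs to the chosen vertices. Directed paths remain unique.

By induction, $Z_h$ needs at least $h$ colours. Indeed, in a proper colouring of $Z_{h+1}$, one can successively choose vertices of distinct colours from $Z_1,\dots,Z_h$, and their new neighbour needs a further colour. Take $M=Z_h$ with $h$ larger than the chromatic bound.

In Corollary 3.6, (2) clearly implies (1). If the hereditary family $\mathcal F$ omits a bipartite graph $M$, then $\mathcal F\subseteq\mathcal F_M$. So (1) implies (3) by Theorem 3.4. Under (3), a bipartite input $X$ is itself a pattern. A graph of the same order has an induced occurrence of $X$ only if it is isomorphic to $X$. This gives (2). ∎

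### A.5 Proof of Theorem 3.8

**The graphs.** Let $B$ have $21$ sites. For every ordered pair $(\{p,q\},\{u,v\})$ of disjoint two-element sets of sites, add a wire with ends $p,q$. We say that this wire *observes* $u$ and $v$. It now *touches* all four sites.

For such a wire put $A_e=A\sqcup U_u\sqcup U_v$. The sets $U_p$ depend only on $B$, so this is not circular. On each side, build a tower on $A$ as before. Call the remaining cells *probes*, and join the probe $s\in U_u\sqcup U_v$ to the parity vertex $s$.

The classes are now global. They are the set of all parity vertices, the set of all positions, the set of all orders, the set of all probes, and the union of all copies of each layer. Links are grouped by the class of their cell. Attach leaves as before. Finally add an *apex* adjacent to every other vertex. It forms its own class and its own part, and it touches no site.

Define $G$, $G_\iota$ and $H$ as before. These graphs are 2-connected, being connected graphs with an apex added. The distance between distinct vertices is $1$ or $2$, so it records only adjacency.

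A site move at $p$ must now carry the probes along. We extend it by a cell move on each side that observes $p$, applying the same translation to $U_p\subseteq A_e$. Since $4$ divides $|U_p|$, this translation is even. The extended move thus preserves probe edges and has the same effect on $\tau$ as before. From now on, site moves and cycle automorphisms are meant in this extended sense.

**They are not isomorphic.** An isomorphism $f:G\to H$ fixes the apex, which is the only universal vertex. It then preserves the original classes because of the leaves, and it restricts to an isomorphism of frames. Each $g_\iota$ acts on $A$ as a layer-preserving tower automorphism, hence evenly. On probes it acts as $f$ does on the observed parity vertices, and this action is the same on the two sides of a wire. Lemma A.1 gives a contradiction.

**Lemma A.5.**

1. *The class-preserving automorphisms of $G$ are transitive on each class.*
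2. *Let $\iota,\iota'$ be sides at the sites $p,p'$. There is a class-preserving isomorphism $G_\iota\to G_{\iota'}$ that maps every part onto itself. It fixes pointwise every part that touches neither $p$ nor $p'$.*
3. *Let $a\ne b$ be parity vertices at sites observed by the wire of $\iota$. There is a class-preserving isomorphism $G_\iota-\{a,b\}\to G-\{a,b\}$ that moves only vertices of $\iota$.*

*Proof.* (1) A permutation of the sites permutes the wires and the parity vertices. It induces bijections between the sets $A_e$, taken to be the identity on $A$. Apply these bijections to cells, positions and links, conjugate the orders, and move the sink layers with their sides. Conjugation preserves parity, so we obtain an automorphism of $G$. These automorphisms are transitive on sites and on sides.

Any two wires at $p$ lie on a cycle of length two or three. Hence cycle automorphisms generate all translations of $U_p$, while keeping each side in place. This gives transitivity on parity vertices. Together with the transposition of the two observed sites, it gives transitivity on the probes of a side. Tower automorphisms handle the layers.

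Every wire move on $e$ agrees on $e$ with an automorphism of $G$. For an odd move, use the cycle formed by $e$ and a parallel wire. The site moves involved fix $e$ pointwise, because $e$ does not observe its own ends. This handles positions, orders and links.

(2) Use a site move at $p$, an odd wire move on a wire from $p$ to $p'$, and a site move at $p'$. If $p=p'$, one site move suffices.

(3) Apply the cell move on $\iota$ that exchanges the probes $a$ and $b$. It is odd, so it changes $\tau$ to zero. The only edges it fails to preserve join these probes to the two deleted vertices. ∎

Let $\pi=(x_0,\dots,x_j)$ be a simple path in a graph $X=G(\tau)$. Write $S(X,\pi)$ for the subtree below $\pi$ in the Path-Tree of $(X,x_0)$. Each node is labelled by the class of its last vertex and the distance from that vertex to $x_0$.

Call $\pi$ *confined* if at most one of $x_1,\dots,x_{j-2}$ is a parity vertex. A confined path has at most four parity vertices, and at most two of them are interior. Deleting the parity vertices and the apex cuts it into at most four segments, each within a single part. So a confined path touches at most $4+4\cdot4=20$ sites, and some site is untouched.

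**Lemma A.6.** *Let $\pi$ be a confined path of $G$. Let $\iota$ be a side at a site $p$ that $\pi$ does not touch. Then $\pi$ is a path of $G_\iota$, and $S(G_\iota,\pi)\cong S(G,\pi)$.*

*Proof.* Both ends of every edge on which $G$ and $G_\iota$ differ touch $p$. So the vertices of $\pi$ have the same neighbours in the two graphs. We use induction on decreasing length.

*Case 1: two of $x_1,\dots,x_{j-1}$ are parity vertices $a,b$.* Their sites differ from $p$. Choose a wire that has $p$ as an end and observes their sites, and let $\iota'$ be its side at $p$. The isomorphism of Lemma A.5(2) fixes $\pi$, so $S(G_\iota,\pi)\cong S(G_{\iota'},\pi)$.

The chosen wire touches $p$, so $\pi$ avoids it. The isomorphism of Lemma A.5(3) therefore fixes every vertex of $\pi$ other than the deleted $a,b$. In particular, it fixes $x_0$ and $x_j$. No continuation of $\pi$ uses $a$ or $b$, so it maps continuations bijectively to continuations. It preserves classes and adjacency to $x_0$, and hence labels. Thus $S(G_{\iota'},\pi)\cong S(G,\pi)$.

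*Case 2: at most one of $x_1,\dots,x_{j-1}$ is a parity vertex.* Then every one-step extension $\pi w$ is confined. Consider a part $C$ that contains such a vertex $w$. Choose a side $\iota_C$ at a site touched by neither $\pi$ nor $C$. The isomorphism $\theta_C:G_\iota\to G_{\iota_C}$ of Lemma A.5(2) fixes $\pi$ and permutes the possible next vertices in $C$. For each of them, the induction hypothesis gives
$$
S(G_\iota,\pi w)\cong S\big(G_{\iota_C},\pi\theta_C(w)\big)\cong S\big(G,\pi\theta_C(w)\big).
$$
Doing this for every part matches the children of $\pi$ bijectively, with isomorphic subtrees. The two roots have the same label. This also covers paths with no extension. ∎

**All rounds.** For a vertex $x$ of $X$, label every vertex by its class and its distance from $x$. Let $I(X,x)$ consist of the isomorphism type of the labelled Path-Tree and the value of $\operatorname{cnt}_{\mathcal F_M}$ for this labelling. We claim that
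$$
\text{for }X\in\{G,H\},\quad I(X,x)\text{ depends only on the class of }x,\text{ and not on }X. \tag{4}
$$

Within $G$, this follows from Lemma A.5(1). Now let $x$ be a vertex of $H$. Choose a side $\iota$ whose wire touches no site touched by $x$. Lemma A.5(2) maps $(H,x)$ to $(G_\iota,x')$, where $x'$ has the same part and class as $x$.

By Lemma A.6, $x'$ has the same labelled Path-Tree in $G_\iota$ and $G$. Distances from $x'$ agree in the two graphs and are constant on the side $\iota$. The proof of Lemma A.3 applies unchanged, with its cell moves fixing all probes. So the pattern counts agree as well. Hence $I(H,x)=I(G_\iota,x')=I(G,x')$, which proves (4).

Suppose that $c_t$ is the same function of the class in $G$ and $H$. Then $c_{t+1}(x)$ is a function of $I(X,x)$. By (4), it is again the same function of the class in both graphs. The graphs have the same classes, so their histograms agree in every round. ∎

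### A.6 Proof of Corollary 3.9

Take $G$ and $H$ from Section A.5, on their common vertex set $V$, and fix $x_0\in V$. Let $\Gamma$ be the free group on generators $\gamma_x$ for $x\ne x_0$, and put $\gamma_{x_0}=1$. For $X\in\{G,H\}$, let $X^*$ be the Cayley graph of $\Gamma$ for the symmetric set
$$
\{\gamma_x^{-1}\gamma_y: xy\in E(X)\}.
$$
This set generates $\Gamma$ because $X$ is connected.

The graph $X^*$ is a union of copies of $X$, one on the set $\{h\gamma_x:x\in V\}$ for each $h\in\Gamma$. Every group element plays the role of each $x\in V$ in exactly one copy. The incidence graph between elements and copies is a tree, since contracting the incidences with role $x_0$ gives the standard Cayley tree of $\Gamma$. As $X$ is 2-connected, the copies are exactly the blocks of $X^*$. Hence $G^*\not\cong H^*$.

Let $W_j(X,x)$ be the tree of self-avoiding walks of length at most $j$ that start at a fixed element and begin in the copy where that element has role $x$. A self-avoiding walk cannot return to a copy that it has left. So $W_j(X,x)$ is obtained from the Path-Tree of $(X,x)$, cut at height $j$, as follows. At each node of depth $i\ge1$ whose path ends at $y$, glue the roots of all trees $W_{j-i}(X,z)$ with $z\ne y$.

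We show by induction on $j$ that the isomorphism type of $W_j(X,x)$ depends only on the class of $x$, and not on $X$. This is clear for $j=0$. By the induction hypothesis, the multiset of trees glued at a node depends only on its depth and the class of $y$. By (4), the class-labelled Path-Tree depends only on the class of $x$. This completes the induction.

The full tree of self-avoiding walks of $X^*$, cut at height $j$, is obtained by gluing the roots of all $W_j(X,x)$ with $x\in V$. So the trees of $G^*$ and $H^*$ have isomorphic truncations at every height. They are locally finite, and König's lemma gives an isomorphism between them. ∎
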